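# Steering Limits for Best-Arm Identification When Every Query Is a Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fixed-confidence cost of finding the best of $K$ jointly trained objectives when every oracle call triggers a prescribed gradient step. The arms are smooth and strongly convex, are ranked by their standalone optima, and have parameters tied by $Ax=b$. The step size is bounded below, and the learner chooses only which arm to query. The known $\widetilde O(\Delta^{-2})$ guarantee for such arms requires arbitrarily large batches at a frozen state. We show that without these batches the cost is governed by an integer invariant of the constraint, the *width* $w_i$. It is the least number of dimensions that must be set simultaneously when the updates of the arms are used to position arm $i$. If the noise has a Gaussian component, an arm with gap $\Delta_i$ costs $\Delta_i^{-\max\{2,\,1+w_i/2\}}\log(1/\delta)$, up to logarithmic factors in the gaps. One algorithm attains this rate for every identifiable coupling, and the lower bound holds on every small-gap instance in the interior of the class. Under independent training the width is the dimension of the model. In a layered supernet it is the size of one module, whatever the depth. Weight sharing can therefore remove a curse of dimensionality, and we prove that it does so only under adaptive scheduling. At a fixed gap, sharing can lower the cost from $d^{\Omega(d)}$ to a polynomial in the dimension $d$.

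## 1 Introduction

Candidate models are often compared while they train together on shared parameters, although the winner will later be retrained alone (Pham et al., 2018). Anonymous (2026) formulated this as a best-arm identification (BAI) problem. That paper proves that the standalone optima are identifiable exactly when certain access matrices $S_i$ are positive definite. It also gives an algorithm of cost $\widetilde O(\Delta_{\min}^{-2})$, which holds the parameters still while averaging batches that grow without bound as the gap shrinks. A training loop that updates after each call does not permit this. Frozen batches are the first limitation listed there, and the cost without them was left undetermined.

Removing the batches changes the problem. Stochastic gradient descent (SGD) with a nonvanishing step does not settle at the minimizer. A close approach is rare and yields one observation, after which the update moves the state away. On the other hand, coupling now offers a form of control. An arm that shares only a few directions with arm $i$ can be queried until those directions happen to land where the learner wants them, while the remaining directions stay fixed. We determine exactly how much this control is worth.

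**Problem.** Arm $i$ is an unknown function $f_i$ on $\mathbb R^{d_i}$, and the goal is to find the arm with the smallest $f_i^\star=\min f_i$. A query returns one noisy value and gradient at the current parameters. The application then takes a projected step with that gradient. The cost is the number of queries.

**Contributions.** The results are expressed through the widths $w_i\in\{1,\dots,d_i\}$ of Definition 1, which a greedy procedure computes from $A$.

- **Cost of identification.** For smooth strongly convex arms, the optimal gap exponent of arm $i$ is $\max\{2,1+w_i/2\}$. With smoothness of order $\beta$ it is $2+(w_i-2)_+/\beta$ (Theorem 1). The exponent $2$ thus survives exactly when $w_i\le2$.
- **Algorithm.** By choosing arms alone, the learner can simulate an almost exactly uniform query in a cube of side $r$ at cost $O(r^{-w_i})$. It needs to know neither the objectives nor the noise law (Proposition 1).
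- **Lower bounds.** No rule improves on this exponent. A schedule fixed in advance pays the exponent for $d_i$ in place of $w_i$. For $w_i\ge3$, recovering the exponent $2$ requires batches of polynomial size (Theorem 2).
- **Weight sharing.** The exponent of a layered supernet is independent of its depth. Couplings with identical $S_i$ can have exponents $2$ and $1+d/2$ (Corollary 1). At a fixed gap, sharing can save a factor superexponential in the dimension (Theorem 3).

## 2 Related Work

**Best-arm and best-function identification.** We use the change-of-measure method of Kaufmann et al. (2016). In best function identification (Dorn et al., 2026), each arm has its own convergent optimizer. The coupled model, the matrices $S_i$, and the use of doubling phases with phase-local intervals are taken from Anonymous (2026). The statistical lower bounds there have gap exponent $2$. Weight sharing is usually studied as a source of ranking error (Xu et al., 2022).

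**Optimal values from passive data and SGD trajectories.** From noisy values at i.i.d. points, a strongly convex minimum can be estimated at rate $n^{-\beta/(2\beta+d)}$, up to a logarithm when $\beta=2$ (Akhavan et al., 2024). We follow their plan of first locating the minimizer and then evaluating there. Hall & Yatchew (2007) show that derivative data reduce the effective dimension of regression. The threshold at dimension two is familiar from estimation with noisy differences, where variance equals effective resistance (Barooah & Hespanha, 2007). What is new here is that the dimension is replaced by the width, for a design generated by an unknown controlled process. Recent work on a single SGD run certifies suboptimality (Aolaritei et al., 2026) or bounds the accuracy of covariance estimation (Belomestny et al., 2026). It does not treat coupled objectives.

**Controlled walks and simulation.** Switching between step laws can change the recurrence and concentration of a random walk (Peres et al., 2012; Gurel-Gurevich et al., 2014). The weights in our sampler draw on the residual-mass accounting of greedy rejection sampling (Harsha et al., 2010), on geometric resampling (Neu & Bartók, 2016), and on the sinc density estimator (Davis, 1977). Our allocation across scales is that of multilevel Monte Carlo (Giles, 2008). Lemma 1 parallels the min–max formula for graph degeneracy (Matula & Beck, 1983).

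Table 1: Results for $\beta=2$ and an arm of gap $\Delta$, dimension $d$ and width $w$. Logarithmic factors are omitted.

| Setting | Assumptions | Result | Type |
|---|---|---|---|
| Unlimited frozen batches | All $S_i\succ0$ | $\Delta^{-2}$ | Anonymous (2026) |
| Update after every query | Assumptions 1–2 | $\Delta^{-\max\{2,1+w/2\}}$ | Upper and lower bound |
| Schedule fixed in advance | Same | $\Delta^{-\max\{2,1+d/2\}}$ | Lower bound |
| Batches of size at most $B$ | Same; $w\ge2$; $B\Delta$ small | $B^{-w/2}\Delta^{-1-w/2}$ | Lower bound |
| One large arm, $d$ scalar arms | Gaussian noise | At least $(cd/\Delta)^{d/2}$ untied; at most $Cd^{5/2}\Delta_{\min}^{-3}$ tied | Separation |

## 3 Problem Setup

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We put $Q_n=[-\frac12,\frac12]^n$ and $\ell(\varepsilon)=\log(e+1/\varepsilon)$.

**Arms and coupling.** The joint state has one block in $\mathbb R^{d_i}$ for each of the $K\ge2$ arms and satisfies $Ax=b$. We translate coordinates so that the initial state is $0$, and the feasible set becomes $\ker A$. Let $P$ be the orthogonal projector onto $\ker A$, let $E_i$ embed block $i$, and let $S_i=E_i^\top PE_i$. Throughout, every $S_i$ is positive definite. Without this condition identification is impossible in general (Anonymous, 2026, Theorem 1).

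**Assumption 1 (Arms).** *Constants $0<\mu<L$, $R>0$ and an integer $\beta\ge2$ are public. Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and its derivative of order $\beta-1$ is $L$-Lipschitz. Its minimizer and minimum satisfy $\|x_i^\star\|\le R$ and $|f_i^\star|\le R$. The best arm $i^\star$ is unique.*

For $\beta=2$ this is the usual smooth strongly convex class. The gaps are $\Delta_i=f_i^\star-f_{i^\star}^\star$ for $i\ne i^\star$, and $\Delta_{i^\star}=\Delta_{\min}=\min_{i\ne i^\star}\Delta_i$.

**Oracle and transitions.** In round $t$ the learner sees the state $X_t$, with blocks $X_{i,t}$, and picks an arm $i_t$. The history $\mathcal H_{t-1}$ includes the learner's past randomization and determines $i_t$.

**Assumption 2 (One query, one step).** *The observation and the update are*
$$
(F_t,G_t)=\big(f_{i_t}(X_{i_t,t}),\nabla f_{i_t}(X_{i_t,t})\big)+\xi_t+\sigma Z_t,\qquad X_{t+1}=X_t-\eta_tPE_{i_t}G_t. \tag{1}
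$$
*The vector $Z_t$ is standard Gaussian given $\mathcal H_{t-1}$ and $\xi_t$. The step $\eta_t$ and the conditional law of $\xi_t$ are arbitrary functions of $i_t$ and of past queries and observations, subject to*
$$
\eta_-\le\eta_t\le\frac{2-\nu}{L\|S_{i_t}\|},\qquad \mathbb E[\xi_t\mid\mathcal H_{t-1}]=0,\qquad \mathbb E[\|\xi_t\|^2\mid\mathcal H_{t-1}]\le\bar\sigma^2 .
$$
*The constants $\eta_-,\nu,\sigma>0$ and $\bar\sigma\ge0$ are public.*

The step range covers the identity-response steps of Anonymous (2026). The noise model covers every fixed nondegenerate Gaussian law, as well as bounded-variance sampling noise with Gaussian noise added.

Some spreading condition on the noise is necessary. Consider an uncoupled scalar arm $f(x)=(x-1)^2/2$ with $\mu<1<L<2$, step $1$ and gradient noise $\pm1$. Its iterates stay in $\{0,2\}$. A small smooth bump supported in $(0,2)$ then changes $f^\star$ without changing any observation.

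**Correctness and cost.** An instance consists of the objectives, the step rule and the noise law. It has *margin* $\gamma>0$ if Assumption 1 also holds with $(\mu+\gamma,L-\gamma,R-\gamma)$. A rule is $\delta$-correct if, on every instance, it stops after an almost surely finite number $\tau$ of rounds and errs with probability at most $\delta$. We take $\delta\le1/4$. Unless stated otherwise, $c,C>0$ depend only on $A$, the dimensions and the public constants. In lower bounds they may also depend on $\gamma$.

**Steering geometry.** A query of arm $j$ moves block $i$ within the subspace
$$
V_{ij}=\operatorname{range}(E_i^\top PE_j)\subseteq\mathbb R^{d_i}.
$$
Since $S_i\succ0$, we have $V_{ii}=\mathbb R^{d_i}$.

**Definition 1 (Width).** *A chain for arm $i$ is a list of arms $j_1,\dots,j_m$ for which the spaces $W_k=V_{ij_1}+\dots+V_{ij_k}$ increase strictly from $W_0=\{0\}$ to $W_m=\mathbb R^{d_i}$. Put $n_k=\dim W_k-\dim W_{k-1}$. The width $w_i$ is the minimum of $\max_kn_k$ over all chains.*

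The chain consisting of arm $i$ alone shows that $w_i\le d_i$. Given a chain, let $O_k\in\mathbb R^{n_k\times d_i}$ have orthonormal rows spanning $W_k\cap W_{k-1}^\perp$. Because $O_kV_{ij_k}=O_kW_k$ and $O_kW_{k-1}=\{0\}$,
$$
\Gamma_k:=O_kE_i^\top PE_{j_k}\text{ has rank }n_k,\qquad O_kE_i^\top PE_j=0\ \text{ whenever }V_{ij}\subseteq W_{k-1}. \tag{2}
$$

**Lemma 1 (Bottleneck).** *The width satisfies*
$$
w_i=\max_{W}\ \min_{j:\,V_{ij}\not\subseteq W}\{\dim(W+V_{ij})-\dim W\},
$$
*where $W$ ranges over proper subspaces of $\mathbb R^{d_i}$. An optimal chain is obtained by repeatedly appending an arm with the smallest positive increment.*

*Proof.* See Appendix A.1.

## 4 Main Results

### 4.1 What does identification cost?

Define
$$
N_w(\varepsilon)=\begin{cases}\varepsilon^{-2},&w=1,\\ \varepsilon^{-2}\ell(\varepsilon),&w=2,\\ \varepsilon^{-2-(w-2)/\beta},&w\ge3,\end{cases}
\qquad
\bar N_w(\varepsilon)=\begin{cases}N_w(\varepsilon)\,\ell(\varepsilon)^{w/2},&w\le2,\\ N_w(\varepsilon),&w\ge3.\end{cases}
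$$

**Theorem 1 (Width determines the cost).** *Suppose that Assumptions 1 and 2 hold and that every $S_i\succ0$.*

*(a) Algorithm 1 is $\delta$-correct, and on every instance*
$$
\mathbb E\tau\le C\sum_{i=1}^K\bar N_{w_i}(\Delta_i)\,\big\{\log(1/\delta)+\log\ell(\Delta_{\min})\big\}.
$$

*(b) For each $\gamma>0$ there is a constant $\bar\Delta>0$ such that every $\delta$-correct rule, on every instance with margin $\gamma$ and $\Delta_{\min}\le\bar\Delta$, has*
$$
\mathbb E\tau\ge c\sum_{i=1}^KN_{w_i}(\Delta_i)\log(1/\delta).
$$
*This holds even if the rule knows the step rule and the noise law.*

*Proof.* See Appendices A.2.3 and A.3.2.

If all widths are at least three and $\delta\le1/\ell(\Delta_{\min})$, the two bounds agree up to a constant factor. In every case they have the same gap exponents.

### 4.2 Steered Probes

**Probes.** Fix arm $i$ and a chain of width $w=w_i$. Let $Q=\{u:O_ku\in Q_{n_k}\text{ for all }k\}$, which is a unit cube in $\mathbb R^{d_i}$. A probe moves block $i$ into $z+rQ$ by running the chain backwards. By (2), each stage sets $n_k$ coordinates that later stages cannot disturb.

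The landing point has an unknown law that depends on the other objectives and on the history. We correct it with a weight computed from the unsuccessful attempts. The constants $R_1,\lambda_k,a_k$ below are specified in Lemmas 2 and 3. A state is *home* if all its blocks have norm at most $R_1$. Let $\kappa(v)=\prod_l\sin(v_l)/(\pi v_l)$.

Starting from home, $\mathrm{Probe}(i,z,r)$ runs stages $k=m,\dots,1$. Stage $k$ queries arm $j_k$ repeatedly. Numbering its rounds $t=1,2,\dots$, set
$$
Y_t=O_k(X_{i,t+1}-z),\qquad \chi_t=\mathbf 1\{\|X_{j_k,t}\|\le R_1,\ \|\mathrm{Proj}_{\ker\Gamma_k}G_t\|\le1\},
$$
$$
H_t=\chi_t\mathbf 1\{Y_t\in rQ_{n_k}\},\qquad M_t(y)=\prod_{s=1}^t\frac{1-\lambda_k\chi_s\kappa((y-Y_s)/r)}{1-a_kH_s}. \tag{3}
$$
After a round with $H_t=1$, a fresh coin ends the stage with probability $a_k$. If the stage ends at round $T$, its weight is
$$
\omega_k=(\lambda_k/a_k)\,M_{T-1}(Y_T).
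$$
The product $M_t(y)$ estimates the share of weight that location $y$ has yet to receive.

After the last stage, block $i$ equals $z+ru$ for some $u\in Q$. The probe queries arm $i$ once and obtains $(F,G)$. It then returns home by querying any arm whose block has norm above $R_1$, until none remains. Its output is $(\Omega,u,F,G)$, where $\Omega=\prod_k\omega_k$.

**Proposition 1 (Simulated uniform queries).** *There is a constant $r_*\in(0,1]$ such that the following holds for $\|z\|\le R$ and $0<r\le r_*$, conditionally on any history ending at home. The probe takes at most $Cr^{-w}$ rounds in expectation, $\mathbb E\Omega^2\le C$, and for every bounded measurable $\varphi$,*
$$
\Big|\mathbb E[\Omega\varphi(u)]-\int_Q\varphi\Big|\le Ce^{-c/r^2}\sup|\varphi|. \tag{4}
$$

*Proof.* See Appendix A.2.1.

**Estimates of the optimum value.** Let $\phi$ be a polynomial on $Q$ with integral one whose moments of orders $1,\dots,\beta-1$ vanish. For $\beta=2$ take $\phi=1$. Given $\varepsilon\in(0,1]$, and with $c$ as in (4), put
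$$
r_0=\frac{\min\{r_*,\sqrt c\}}{\sqrt{\ell(\varepsilon)}},\qquad h=\min\{\varepsilon^{1/\beta},r_0/2\},\qquad J_\pm=\int_h^{r_0}s^{\pm w/2}\,ds .
$$
The routine $\mathrm{Estimate}(i,\varepsilon)$ measures values at the cheap scale $r_0$ and uses gradients to pass down to scale $h$.

1. Set $z_1=0$. For $k=1,\dots,\lceil1/\varepsilon\rceil$, call $\mathrm{Probe}(i,z_k,h)$ and let $z_{k+1}$ be the projection of $z_k-\frac{2}{\mu(k+1)}\Omega\phi(u)G$ onto the ball of radius $R$. Call the last point $z$. These points exist only in the learner's memory.
2. Average $\Omega\phi(u)F$ over $\lceil\varepsilon^{-2}\rceil$ calls of $\mathrm{Probe}(i,z,r_0)$.
3. Average $J_+s^{-w/2}\Omega\phi(u)\langle G,u\rangle$ over $\lceil J_+J_-\varepsilon^{-2}\rceil$ calls of $\mathrm{Probe}(i,z,s)$. Each $s$ is drawn afresh with density $s^{w/2}/J_+$ on $[h,r_0]$.
4. Return $\widehat f$, the first average minus the second.

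**Proposition 2 (Optimum value).** *There is a constant $C_2$ such that, conditionally on any history ending at home, $\mathbb E|\widehat f-f_i^\star|\le C_2\varepsilon$. The expected number of rounds is at most $C\bar N_{w_i}(\varepsilon)$.*

*Proof.* See Appendix A.2.2.

> **Algorithm 1: Steered Probes**
>
> For phases $q=1,2,\dots$:
>
> 1. For each arm $i$, let $\varepsilon_{i,q}\in(0,1]$ solve $\bar N_{w_i}(\varepsilon_{i,q})=2^q$.
> 2. Call $\mathrm{Estimate}(i,\varepsilon_{i,q})$ a total of $\lceil8\log(2Kq^2/\delta)\rceil$ times. Form the interval of radius $4C_2\varepsilon_{i,q}$ around the median.
> 3. If one arm's interval in this phase lies strictly below all the others, return that arm.

### 4.3 Lower bounds

The lower bounds rest on a limit to how often any rule can query near a minimizer. We also treat two variants of the protocol.

- A rule has a *fixed schedule* if the sequence $(i_t)$ is drawn in advance, independently of the observations. It may still stop adaptively.
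- Under a *batch cap* $B$, round $t$ draws $B_t\le B$ conditionally independent observations at the current state and updates with their mean gradient. The cost is $C_\tau=\sum_{t\le\tau}B_t$.

**Proposition 3 (Close queries).** *Let $\mathsf n_i(r)$ be the expected number of observations of arm $i$ taken within distance $r$ of $x_i^\star$ up to the stopping time. For all $r>0$:*

*(a) every rule has $\mathsf n_i(r)\le1+Cr^{w_i}\mathbb E\tau$;*

*(b) every fixed-schedule rule has $\mathsf n_i(r)\le1+Cr^{d_i}\mathbb E\tau$;*

*(c) under batch cap $B$, if $w_i\ge2$, every rule has $\mathsf n_i(r)\le B+CB^{w_i/2}r^{w_i}\mathbb EC_\tau$.*

*Proof.* See Appendix A.3.1.

**Theorem 2 (Fixed schedules and capped batches).** *Consider an instance with margin $\gamma$, and let $\bar\Delta$ be as in Theorem 1.*

*(a) If $\Delta_i\le\bar\Delta$, every $\delta$-correct fixed-schedule rule has $\mathbb E\tau\ge cN_{d_i}(\Delta_i)\log(1/\delta)$.*

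*(b) If $w_i\ge2$ and $B\Delta_i\le\bar\Delta$, every $\delta$-correct rule with batch cap $B$ has $\mathbb EC_\tau\ge cB^{-w_i/2}N_{w_i}(\Delta_i)\log(1/\delta)$.*

*Proof.* See Appendix A.3.2.

In ordinary BAI, round-robin sampling already has the optimal gap exponent. By part (a), round-robin and uniformly random sampling can lose an arbitrarily large power of the gap here. By part (b), when $\beta=2$ and $w_i\ge3$, a cost of $\widetilde O(\Delta_i^{-2})$ requires batches of size $\widetilde\Omega(\Delta_i^{-1+2/w_i})$. Polynomially growing batches are therefore necessary for the guarantee of Anonymous (2026).

## 5 Weight Sharing

Suppose that arm $i$ uses a subset $\mathcal I_i$ of a common pool of scalar parameters, and that the constraint equates all copies of each parameter.

**Corollary 1 (Sharing patterns).** *Every $S_i$ is positive definite. The width $w_i$ is the least $w$ for which $\mathcal I_i$ can be covered by a list of sets $\mathcal I_j$, each covering at most $w$ new elements of $\mathcal I_i$. For $\beta=2$ this gives the following gap exponents.*

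1. *With no sharing, or with all parameters shared by all arms, $w_i=d_i$. The exponent is $\max\{2,1+d_i/2\}$.*
2. *Let the arms be all paths through $n$ layers, each offering at least two modules of $b$ parameters. Then $d_i=nb$ and $w_i=b$. The exponent is $\max\{2,1+b/2\}$ for every depth $n$.*
3. *Let $d\ge3$ be odd and $K=d+1$. If each pair of arms shares its own scalar, the exponent is $2$. If the arms are matched into pairs that share $d$ scalars, it is $1+d/2$. In both cases $d_i=d$ and $S_i=I/2$.*

*Proof.* See Appendix A.4.

For example, the tied digit heads of Anonymous (2026) have dimension $32$ and width $16$.

The constants in Theorem 1 depend on the dimension. The next result tracks this dependence and shows that sharing can help at a fixed gap.

**Theorem 3 (Separation at a fixed gap).** *Let arms $1,\dots,d$ be scalar and let arm $K=d+1$ have dimension $d$. Take $\beta=2$, $\xi_t=0$ and $\eta_t=1/L$. There are $c,C,\bar\Delta>0$, depending only on $\mu,L,R,\sigma,\gamma$, such that the following holds for all objectives with margin $\gamma$ and $\Delta_K\le\bar\Delta$.*

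*(a) If the arms are uncoupled, every $\delta$-correct rule has*
$$
\mathbb E\tau\ge(cd/\Delta_K)^{d/2}\log(1/\delta).
$$

*(b) If each arm $k\le d$ is tied to coordinate $k$ of arm $K$, some $\delta$-correct rule has*
$$
\mathbb E\tau\le Cd^{5/2}\Delta_{\min}^{-3}\{\log(d/\delta)+\log\ell(\Delta_{\min})\}.
$$

*Proof.* See Appendix A.4.

**Limitations.** The rates $\bar N_w$ and $N_w$ differ by a factor $\ell^{1/2}$ at width one and $\ell$ at width two. The constant in Theorem 1(a) can be extremely large, because steering may have to wait for the noise to overcome another arm's drift. Algorithm 1 establishes the rate and has not been tested experimentally. It also needs the public bound $R$. Vanishing step sizes and nonlinear gradient responses are not covered.

## A Proofs and Technical Details

**Where the proofs are.** Appendix A.1 proves Lemma 1 and a drift bound. Appendix A.2 proves Propositions 1 and 2 and Theorem 1(a). Appendix A.3 proves Proposition 3 and Theorems 1(b) and 2. Appendix A.4 proves the results of Section 5.

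### A.1 Width and Drift Preliminaries

*Proof of Lemma 1.* Write $\iota_j(W)=\dim(W+V_{ij})-\dim W$. This equals $\dim V_{ij}-\dim(V_{ij}\cap W)$, so it is nonincreasing in $W$. Let $w'$ be the max–min in the lemma.

Take a proper subspace $W$ and an optimal chain. Let $k$ be the first index with $V_{ij_k}\not\subseteq W$. Then $W_{k-1}\subseteq W$, so $\iota_{j_k}(W)\le n_k\le w_i$. Hence $w'\le w_i$.

Each increment of the greedy chain is the inner minimum at $W=W_{k-1}$, so it is at most $w'$. Hence $w_i\le w'$, and the greedy chain is optimal. ∎

**Lemma 2 (Drift).** *There are constants $R_1,C_1$ with the following property. Call round $t$ active if $\|X_{i_t,t}\|\le R_1$, and let $I_t$ be the indicator of this event. Then*
$$
\mathbb E[\|X_{t+1}\|^2\mid\mathcal H_{t-1}]\le\|X_t\|^2-1+C_1I_t. \tag{5}
$$
*Consequently, a run that starts at $x$ and ends at a stopping time $T$ satisfies*
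$$
\mathbb ET\le\|x\|^2+C_1\,\mathbb E\sum_{t\le T}I_t. \tag{6}
$$

*Proof.* Let $j=i_t$, $v=X_{j,t}-x_j^\star$ and $g=\nabla f_j(X_{j,t})$. We have $PX_t=X_t$ and $\|PE_jG_t\|^2=G_t^\top S_jG_t$. The expected increment of $\|X_t\|^2$ is therefore at most
$$
-2\eta_t\langle v+x_j^\star,g\rangle+\eta_t^2\|S_j\|\big(\|g\|^2+\bar\sigma^2+d_j\sigma^2\big).
$$
Smoothness and strong convexity give $\|g\|^2\le L\langle v,g\rangle$, $\langle v,g\rangle\ge\mu\|v\|^2$ and $\|g\|\le L\|v\|$. Since $\eta_tL\|S_j\|\le2-\nu$, the increment is at most
$$
-\eta_-\nu\mu\|v\|^2+C\|v\|+C.
$$
This expression is bounded above, and it is at most $-1$ once $\|X_{j,t}\|$ exceeds a constant $R_1$. That proves (5). Summing up to $T\wedge n$ and letting $n\to\infty$ gives (6). ∎

### A.2 Steered Probes

#### A.2.1 Proof of Proposition 1

**Lemma 3 (One stage).** *Fix $k$ and $D>0$, and write $n=n_k$. There are $\lambda_k,a_k\in(0,\frac14]$, $r_*\in(0,1]$ and $D',c,C$, which may also depend on $D$, with the following property. Let $\|z\|\le R$ and $r\le r_*$. Conditionally on any history that starts stage $k$ at a state of norm at most $D$:*

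1. *$\mathbb ET\le Cr^{-n}$, and the final state has norm at most $D'$;*
2. *$\mathbb E\omega_k^2\le C$;*
3. *the measure $\varphi\mapsto\mathbb E[\omega_k\varphi(Y_T/r)]$ has a density on $Q_n$ that is within $Ce^{-c/r^2}$ of $1$.*

*Proof.* Write $j,\Gamma,\lambda,a,\omega$ for $j_k,\Gamma_k,\lambda_k,a_k,\omega_k$. Statements about round $t$ are made on the event $\{T\ge t\}$.

*Step 1 (bounded states).* If the stage starts at $x$, then $X_t=x+PE_jv_t$ for some vector $v_t$, and $X_{j,t}-x_j=S_jv_t$. Hence
$$
\|X_t-x\|^2=v_t^\top S_jv_t\le\|X_{j,t}-x_j\|^2/\lambda_{\min}(S_j).
$$
So the whole state is bounded by a constant in every active round. Moreover,
$$
Y_t=O_k(X_{i,t}-z)-\eta_t\Gamma G_t. \tag{7}
$$
Suppose $H_t=1$ and $r\le1$. Then (7) bounds $\Gamma G_t$, and $\chi_t=1$ bounds the component of $G_t$ in $\ker\Gamma$. Thus $G_t$ and $X_{t+1}$ are bounded by constants. This defines $D'$.

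*Step 2 (smooth landing densities).* Given $\mathcal H_{t-1}$ and $\xi_t$, the vector $G_t$ is Gaussian with covariance $\sigma^2I$. Thus $\Gamma G_t$ is independent of $\mathrm{Proj}_{\ker\Gamma}G_t$, and
$$
\mathbb E[\chi_t\varphi(Y_t)\mid\mathcal H_{t-1}]=\int\varphi(y)p_t(y)\,dy.
$$
Here $p_t=0$ in inactive rounds. In active rounds, $p_t$ is a mixture, of total mass at most one, of Gaussian densities with covariance $\eta_t^2\sigma^2\Gamma\Gamma^\top$. By (2), this covariance lies between $cI$ and $CI$. Hence $p_t\le p_+I_t$ for a constant $p_+$, and the Fourier transform satisfies $|\widehat p_t(\theta)|\le I_te^{-c\|\theta\|^2}$.

With conditional probability at least $3/4$, $\|\xi_t\|\le2\bar\sigma$. On that event, in an active round, Step 1 shows that $G_t$ and $Y_t$ have bounded conditional means. So $\chi_t=1$ has probability bounded below, and the Gaussian density of $Y_t$ is bounded below on $Q_n$. Therefore $p_t\ge p_-I_t$ on $Q_n$, for a constant $p_-\in(0,p_+]$.

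The kernel satisfies $|\kappa|\le1$ and $\int\kappa^2\le1$. The Fourier transform of $\kappa_r=r^{-n}\kappa(\cdot/r)$ is the indicator of $[-1/r,1/r]^n$. Put $\widetilde p_t=\kappa_r*p_t$. Fourier inversion gives
$$
\sup_y|\widetilde p_t(y)-p_t(y)|\le\vartheta(r)I_t,\qquad\vartheta(r)=Ce^{-c/r^2}.
$$
Choose $r_*\le1$ with $\vartheta(r_*)\le p_-/2$. Then, on $Q_n$,
$$
\widetilde p_t\ge\tfrac12p_-I_t,\qquad|p_t-\widetilde p_t|\le\frac{2\vartheta(r)}{p_-}\,\widetilde p_t. \tag{8}
$$

*Step 3 (duration).* Set $\lambda=p_-/(4p_+)$ and $a=\lambda^2/8$. Each active round ends the stage with conditional probability at least $ap_-r^n$. Hence $\mathbb E\sum_{t\le T}I_t\le(ap_-r^n)^{-1}$. Equation (6) completes the proof of claim 1.

*Step 4 (second moment).* For $y\in rQ_n$ let $U_t(y)=\mathbf 1\{T>t\}M_t(y)$. This is nonnegative, and $U_0(y)=1$. Abbreviate $\zeta_t=\chi_t\kappa((y-Y_t)/r)$. Given $\mathcal H_{t-1}$,
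$$
\mathbb E\zeta_t=r^n\widetilde p_t(y),\qquad\mathbb E\zeta_t^2\le r^np_+I_t,\qquad\mathbb EH_t\le r^np_+I_t.
$$
Given also the observation of round $t$, the stage continues with probability $1-aH_t$. Using $(1-aH_t)^{-1}\le1+2aH_t$, $(1-\lambda\zeta_t)^2\le4$ and (8), we obtain
$$
\begin{aligned}
\mathbb E[U_t(y)^2\mid\mathcal H_{t-1}]
&=U_{t-1}(y)^2\,\mathbb E\Big[\frac{(1-\lambda\zeta_t)^2}{1-aH_t}\,\Big|\,\mathcal H_{t-1}\Big]\\
&\le U_{t-1}(y)^2\{1-r^nI_t(\lambda p_--\lambda^2p_+-8ap_+)\}\\
&=U_{t-1}(y)^2\{1-\tfrac12\lambda p_-r^nI_t\}.
\end{aligned}
$$
Summing over $t$ gives
$$
\mathbb EU_t(y)^2\le1,\qquad\sum_{t\ge1}\mathbb E[I_tU_{t-1}(y)^2]\le\frac{2}{\lambda p_-r^n}. \tag{9}
$$
Decomposing according to the value of $T$,
$$
\mathbb E\omega^2=\frac{\lambda^2}{a}\int_{rQ_n}\sum_{t\ge1}\mathbb E[U_{t-1}(y)^2p_t(y)]\,dy\le\frac{2\lambda p_+}{ap_-}.
$$
This is claim 2.

*Step 5 (telescoping).* In the first moment, the continuation probability cancels the denominator in (3):
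$$
\mathbb E[U_t(y)\mid\mathcal H_{t-1}]=U_{t-1}(y)\{1-\lambda r^n\widetilde p_t(y)\}.
$$
By Cauchy–Schwarz, (9) and claim 1, $\mathbb EU_t(y)\le\Pr(T>t)^{1/2}\to0$. Summing over $t$ therefore gives
$$
\lambda r^n\sum_{t\ge1}\mathbb E[U_{t-1}(y)\widetilde p_t(y)]=1. \tag{10}
$$
Decomposing again according to $T$,
$$
\mathbb E[\omega\varphi(Y_T/r)]=\int_{Q_n}\varphi(v)\,\lambda r^n\sum_{t\ge1}\mathbb E[U_{t-1}(rv)p_t(rv)]\,dv.
$$
By (8) and (10), the density in this formula is within $2\vartheta(r)/p_-$ of $1$. ∎

*Proof of Proposition 1.* Apply Lemma 3 to stage $m$ with $D=\sqrt KR_1$. Apply it to each later stage with $D$ equal to the preceding $D'$. Take $r_*$ to be the smallest of the resulting thresholds.

The stages take at most $C\sum_kr^{-n_k}\le Cr^{-w}$ rounds in expectation and end at a bounded state. By (5), the state after the query of arm $i$ has bounded second moment. The return home contains no active round, so by (6) its expected length is bounded. Successive conditioning gives $\mathbb E\Omega^2\le C$.

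By (2), $O_ku$ equals the value $Y_T/r$ produced by stage $k$. Condition on the history before stage $1$, which is executed last. This fixes $O_2u,\dots,O_mu$ and $\omega_2,\dots,\omega_m$. Claim 3 lets us replace $\omega_1\varphi(u)$ by the integral of $\varphi$ over its first group of coordinates. The resulting error in $\mathbb E[\Omega\varphi(u)]$ is at most
$$
Ce^{-c/r^2}\sup|\varphi|\cdot\mathbb E[\omega_2\cdots\omega_m],
$$
and the last factor is bounded. Repeating the argument for stages $2,\dots,m$ proves (4). ∎

#### A.2.2 Proof of Proposition 2

Write $f=f_i$ and $f^{(s)}(z)=\int_Qf(z+su)\phi(u)\,du$. Taylor's theorem and the vanishing moments of $\phi$ give
$$
|f^{(s)}(z)-f(z)|\le Cs^\beta,\qquad\|\nabla f^{(s)}(z)-\nabla f(z)\|\le Cs^{\beta-1}. \tag{11}
$$
We have $c\varepsilon^{1/\beta}\le h\le\varepsilon^{1/\beta}$. At every scale $s\le r_0$, the error in (4) is at most $C\varepsilon\sup|\varphi|$. The values and gradients of $f$ are bounded on all the cubes used. Given the history up to the query of arm $i$, the noise in $(F,G)$ is centered and has bounded second moment.

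*Step 1 (location).* By Proposition 1 and (11), the vector $\Omega\phi(u)G$ has bounded conditional second moment. Its conditional mean is within $b=C(h^{\beta-1}+\varepsilon)$ of $\nabla f(z_k)$. Since $2\beta-2\ge\beta$, we have $b^2\le C\varepsilon$.

Put $D_k=\mathbb E\|z_k-x_i^\star\|^2$ and $\alpha_k=2/(\mu(k+1))$. Nonexpansiveness of the projection, strong convexity and Young's inequality give
$$
D_{k+1}\le(1-\mu\alpha_k)D_k+\alpha_kb^2/\mu+C\alpha_k^2.
$$
Multiplying by $k(k+1)$ yields
$$
k(k+1)D_{k+1}\le(k-1)kD_k+2kb^2/\mu^2+C.
$$
Summing over $k\le n$ gives
$$
D_{n+1}\le b^2/\mu^2+C/n. \tag{12}
$$
With $n=\lceil1/\varepsilon\rceil$, smoothness gives $\mathbb E[f(z)-f_i^\star]\le C\varepsilon$. The expected cost of this step is at most $C\varepsilon^{-1}h^{-w}$.

*Step 2 (coarse value).* Each term has conditional mean within $C\varepsilon$ of $f^{(r_0)}(z)$ and bounded conditional second moment. Martingale differences are orthogonal, so the average estimates $f^{(r_0)}(z)$ with mean absolute error at most $C\varepsilon$. The expected cost is at most $C\varepsilon^{-2}r_0^{-w}$.

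*Step 3 (integration over scales).* We have $\partial_sf^{(s)}(z)=\int_Q\langle\nabla f(z+su),u\rangle\phi(u)\,du$. So each term has conditional mean within $C\varepsilon$ of
$$
\int_h^{r_0}\partial_sf^{(s)}(z)\,ds=f^{(r_0)}(z)-f^{(h)}(z).
$$
Its conditional second moment is at most $CJ_+J_-$, so the average has mean absolute error at most $C\varepsilon$. One term costs at most $C\,\mathbb Es^{-w}=CJ_-/J_+\le Ch^{-w}$ in expectation. The whole step costs at most $C(J_-^2\varepsilon^{-2}+h^{-w})$.

*Conclusion.* The three error bounds and (11) give $\mathbb E|\widehat f-f_i^\star|\le C_2\varepsilon$. The total expected cost is at most
$$
C\big\{\varepsilon^{-1-w/\beta}+\varepsilon^{-2}\ell(\varepsilon)^{w/2}+\varepsilon^{-2}J_-^2\big\}.
$$
The factor $J_-^2$ is at most $4$ if $w=1$, at most $C\ell(\varepsilon)^2$ if $w=2$, and at most $Ch^{2-w}$ if $w\ge3$. Also $1+w/\beta\le2+(w-2)_+/\beta$, because $\beta\ge2$. Each of the three terms is thus at most $C\bar N_w(\varepsilon)$. ∎

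#### A.2.3 Proof of Theorem 1(a)

The function $\bar N_w$ is continuous and strictly decreasing, tends to infinity at $0$, and has $\bar N_w(1)<2$. So $\varepsilon_{i,q}$ is well defined.

By Markov's inequality, each estimate errs by more than $4C_2\varepsilon_{i,q}$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median of $n$ estimates does so with probability at most $e^{-n/8}$. Given the past, some interval of phase $q$ therefore fails with probability at most $\delta/(2q^2)\le1/8$. A wrong answer requires a failed interval, so its probability is at most $\sum_q\delta/(2q^2)<\delta$.

Let $q_0\ge1$ be minimal with $2^{q_0}\ge\max_i\bar N_{w_i}(\Delta_i/(17C_2))$. For $q\ge q_0$, the interval of arm $i$ has length less than $\Delta_i/2$. If all intervals are valid, that of $i^\star$ lies strictly below the others. Hence phase $q_0+n$ is reached with probability at most $8^{-n}$.

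Given that phase $q$ is reached, its expected cost is at most $C2^q\log(2Kq^2/\delta)$. Summing over phases,
$$
\mathbb E\tau\le C2^{q_0}\log(2Kq_0^2/\delta)<\infty.
$$
Since $\Delta_i\le2R$, we have $2^{q_0}\le C\sum_i\bar N_{w_i}(\Delta_i)$ and $q_0\le C\ell(\Delta_{\min})$. ∎

### A.3 Lower Bounds

#### A.3.1 Proof of Proposition 3

*Parts (a) and (c).* Let $W$ attain the maximum in Lemma 1, and let $\Pi$ be the projector onto $W^\perp$. Call round $s$ *effective* if $V_{i,i_s}\not\subseteq W$. The vector $\Pi X_{i,t}$ changes only in effective rounds, and every query of arm $i$ is effective.

In an effective round, $\Pi E_i^\top PE_{i_s}$ has rank $\dim(W+V_{i,i_s})-\dim W\ge w_i$. Condition on the past and on the noise terms $\xi$ of the round. The projection of $\Pi X_{i,s+1}$ onto $w_i$ leading left singular vectors of this matrix is Gaussian, with covariance at least $cI/B_s$. Therefore
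$$
\Pr\big(\|\Pi(X_{i,s+1}-x_i^\star)\|\le r\mid\mathcal H_{s-1}\big)\le Cr^{w_i}B_s^{w_i/2}. \tag{13}
$$

Consider a round that queries arm $i$ within distance $r$ of $x_i^\star$. Unless it is the first effective round, the preceding effective round ended with the event in (13). Distinct such queries have distinct preceding effective rounds. Each round supplies at most $B$ observations, and $\{s\le\tau\}\in\mathcal H_{s-1}$. Hence
$$
\mathsf n_i(r)\le B\Big(1+Cr^{w_i}\,\mathbb E\sum_{s\le\tau}B_s^{w_i/2}\Big).
$$
Taking $B=1$ gives (a). For $w_i\ge2$, the inequality $B_s^{w_i/2}\le B^{w_i/2-1}B_s$ gives (c).

*Part (b).* Condition on the schedule, and let the process continue after $\tau$. Let $t'<t$ be consecutive queries of arm $i$. Scan $s=t-1,t-2,\dots,t'$, and record the rounds $s_1>\dots>s_m$ at which $\sum_{s\le s'<t}V_{i,i_{s'}}$ grows. Their arms form a chain, because $V_{ii}=\mathbb R^{d_i}$.

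For this chain, (2) gives $O_kX_{i,t}=O_kX_{i,s_k+1}$. Thus $\|X_{i,t}-x_i^\star\|\le r$ requires
$$
\|O_k(X_{i,s_k+1}-x_i^\star)\|\le r\qquad\text{for every }k.
$$
Since $\Gamma_k$ has rank $n_k$, the $k$th event has probability at most $Cr^{n_k}$ given $\mathcal H_{s_k-1}$. The constant is uniform because there are finitely many chains. Successive conditioning gives
$$
\Pr(\|X_{i,t}-x_i^\star\|\le r\mid\mathcal H_{t'-1})\le Cr^{d_i}.
$$
Finally, $\{t\le\tau\}\subseteq\{t'\le\tau\}\in\mathcal H_{t'-1}$. Summing over $t'$ and adding the first query of arm $i$ proves (b). ∎

#### A.3.2 Proof of Theorems 1(b) and 2

**Lemma 4 (Perturbing the optimum).** *For each $\gamma>0$ there is $\bar\Delta>0$ with the following property. Suppose that a $\delta$-correct rule has finite expected cost on an instance of margin $\gamma$. Suppose also that, for some $k\in\{1,\dots,d_i\}$, $B\ge1$ and $\Lambda>0$,*
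$$
\mathsf n_i(r)\le B+\Lambda r^k\qquad\text{for all }r>0.
$$
*If $B\Delta_i\le\bar\Delta$, then $\Lambda\ge cN_k(\Delta_i)\log(1/\delta)$.*

*Proof.* Write $\Delta=\Delta_i$.

*Step 1 (the alternative).* Let $\psi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Put $r_l=2^{-l}$. Let $l_*$ be the largest integer with $r_{l_*}^\beta\ge C_3\Delta$, where $C_3$ is chosen below. For small $\bar\Delta$ we have $l_*\ge0$. Define
$$
\Sigma=\sum_{l=0}^{l_*}r_l^{2-k},\qquad\theta_l=\frac{r_l^{2-k}}{\Sigma},\qquad g(x)=2\Delta\sum_{l=0}^{l_*}\theta_l\,\psi\Big(\frac{x-x_i^\star}{r_l}\Big).
$$
Then $g(x_i^\star)=2\Delta$ and $\nabla g(x_i^\star)=0$. The derivatives of $g$ of orders $2$ and $\beta$ have norm at most $C\Delta r_{l_*}^{-\beta}\le C/C_3$. Choose $C_3$ so that this is at most $\gamma$, and require $2\bar\Delta\le\gamma$. The functions $f_i\pm g$ then satisfy the bounds of Assumption 1, with minimizer $x_i^\star$ and minimum $f_i^\star\pm2\Delta$.

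If $i\ne i^\star$, replace $f_i$ by $f_i-g$. If $i=i^\star$, replace it by $f_i+g$, and subtract a constant $\varepsilon'\in(0,\gamma)$ from one runner-up to break ties. Keep the step rule and the noise law. The new instance has a unique best arm different from $i^\star$.

*Step 2 (change of measure).* Let $\mathrm{kl}$ denote binary relative entropy. By data processing, the relative entropy between the two stopped transcripts is at least $\mathrm{kl}(1-\delta,\delta)$. By the chain rule, it equals the expected sum of the conditional relative entropies of the observations.

Given the past, the state is the same in both instances. The two laws of an observation of arm $i$ at $x$ are translates of one mixture of Gaussians with covariance $\sigma^2I$. By joint convexity, their relative entropy is at most $(g(x)^2+\|\nabla g(x)\|^2)/(2\sigma^2)$. The tie-breaking shift contributes at most $\varepsilon'^2/(2\sigma^2)$ times the expected cost. Letting $\varepsilon'\to0$ gives
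$$
\mathrm{kl}(1-\delta,\delta)\le\frac1{2\sigma^2}\,\mathbb E\sum_{t\le\tau:\,i_t=i}B_t\,\big(g^2+\|\nabla g\|^2\big)(X_{i,t}), \tag{14}
$$
where $B_t=1$ in the protocol without batches.

*Step 3 (summing over scales).* The gradients of the summands of $g$ are nonzero on disjoint annuli. For $g^2$, apply Cauchy–Schwarz with $\sum_lr_l^2\le4/3$. Together these give
$$
g(x)^2+\|\nabla g(x)\|^2\le C\Delta^2\sum_l\theta_l^2r_l^{-2}\,\mathbf 1\{\|x-x_i^\star\|\le r_l\}.
$$
We have $\sum_l\theta_l^2r_l^{k-2}=1/\Sigma$ and $\sum_l\theta_l^2r_l^{-2}\le r_{l_*}^{-\beta}\le1/(C_3\Delta)$. Substituting in (14),
$$
\mathrm{kl}(1-\delta,\delta)\le CB\Delta+C\Lambda\Delta^2/\Sigma.
$$
For $\delta\le1/4$, the left side is at least $\max\{\frac12,\frac13\log(1/\delta)\}$. Choose $\bar\Delta$ so that $CB\Delta\le1/4$. Then $\Lambda\ge c\Sigma\Delta^{-2}\log(1/\delta)$.

If $k=1$, then $\Sigma\ge1$. If $k=2$, then $\Sigma=l_*+1\ge c\ell(\Delta)$. If $k\ge3$, then $\Sigma\ge r_{l_*}^{2-k}\ge c\Delta^{-(k-2)/\beta}$. ∎

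*Proof of Theorems 1(b) and 2.* We may assume that the expected cost is finite. Combining Lemma 4 with Proposition 3(b) and 3(c) gives the two parts of Theorem 2.

Combining it with Proposition 3(a) gives $\mathbb E\tau\ge cN_{w_i}(\Delta_i)\log(1/\delta)$ for every arm with $\Delta_i\le\bar\Delta$. These arms include $i^\star$. Every other arm has $N_{w_i}(\Delta_i)\le N_{w_i}(\bar\Delta)\le CN_{w_{i^\star}}(\Delta_{\min})$. Averaging over the $K$ arms proves Theorem 1(b). ∎

### A.4 Weight Sharing

*Proof of Corollary 1.* The projector $P$ averages the copies of each parameter. So $S_i$ is diagonal, and its entries are the reciprocals of the numbers of copies. The space $V_{ij}$ is the coordinate subspace indexed by $\mathcal I_i\cap\mathcal I_j$. This gives the covering formula.

In case 1, each intersection is empty or all of $\mathcal I_i$. In case 2, every increment is a multiple of $b$. Taking $j_k$ to be a path that agrees with $i$ only in layer $k$ gives increments equal to $b$. In case 3, every parameter has two copies, and the widths are $1$ and $d$ respectively. Theorem 1 gives the exponents. ∎

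*Proof of Theorem 3.* In this proof no constant depends on $d$.

*(a)* Put $\Delta=\Delta_K$ and $h=\sqrt{C_3\Delta}$. Use the single bump $g(x)=2\Delta\psi((x-x_K^\star)/h)$ in Steps 1 and 2 of Lemma 4. With a fixed radial profile, the gradient and Hessian of $\psi$ have norms bounded independently of $d$. So the alternative is admissible for a dimension-free $C_3$, and (14) gives
$$
\mathrm{kl}(1-\delta,\delta)\le C_4\Delta\,\mathsf n_K(h).
$$
Each query of arm $K$ after the first occurs at the point produced by the previous one. That point is conditionally Gaussian with covariance $(\sigma/L)^2I$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$
\mathsf n_K(h)\le1+\Big(\frac{eL^2h^2}{\sigma^2d}\Big)^{d/2}\mathbb E\tau.
$$
Choose $\bar\Delta$ with $C_4\bar\Delta\le1/6$. Since $\mathrm{kl}(1-\delta,\delta)-\frac16\ge\frac16\log(1/\delta)$, the claim follows.

*(b)* Identify the state with the block $y\in\mathbb R^d$ of arm $K$. A query of arm $k\le d$ changes only $y_k$, by $-G_t/(2L)$.

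For $|z_k|\le R$ and $r\le1$, query arm $k$ until $|y_k-z_k|\le r$. Lemma 2 applies to the two copies of this coordinate with dimension-free constants. Each active round succeeds with probability at least $cr$. By (6), the expected time is at most $2y_k^2+C/r$.

Let $\varepsilon\in(0,1]$ and $r=\varepsilon/\sqrt d$. Starting from $\|y\|\le1$, place all coordinates in this way near a chosen $z$ with $\|z\|\le R$, so that $\|y-z\|\le\varepsilon$. Query the desired arm $i$, after which $\mathbb E\|y\|^2\le Cd$. Then place all coordinates near $0$, which restores $\|y\|\le1$. This operation costs at most $Cd^{3/2}/\varepsilon$ in expectation. It returns the value and gradient of arm $i$ at the chosen point with bias at most $C\varepsilon$. Their second moments are at most $C$ and $Cd_i$ respectively.

Run the projected gradient recursion of Appendix A.2.2 with these gradients. The bound (12) becomes $C\varepsilon^2+Cd_i/n$, so $n=\lceil d_i/\varepsilon\rceil$ operations give a point with expected suboptimality at most $C\varepsilon$. Averaging $\lceil\varepsilon^{-2}\rceil$ values there estimates $f_i^\star$ with mean absolute error at most $C\varepsilon$. Since $\sum_id_i=2d$, one estimate of every arm costs at most $Cd^{5/2}\varepsilon^{-3}$ in expectation.

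Use this estimator, with its own error constant, in Algorithm 1 with $\varepsilon_{i,q}=2^{-q/3}$. Phase $q$ costs at most $Cd^{5/2}2^q\log(2Kq^2/\delta)$. The argument of Appendix A.2.3 applies with $2^{q_0}\le C\Delta_{\min}^{-3}$ and gives the stated bound. ∎
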